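# Replicator stability with generic extensive–form games admits no algebraic test

Claude

*Autonomous unpublished manuscript*

## Abstract

A central aim of evolutionary game theory is to recognize the stable outcomes of the replicator dynamics from the payoffs. We prove that with extensive–form games no algebraic criterion does this, even for pure outcomes and generic payoffs. We exhibit a two–agent game tree, whose normal, agent and sequence forms coincide, on which every semialgebraic condition misjudges stability on a nonempty open set of payoffs. With the normal–form dynamics, the same holds for the backward–induction outcome of an eight–agent perfect–information tree. Furthermore, deciding stability is PSPACE–hard on instances whose answer survives small payoff perturbations. This holds with two agents and, in normal form, for backward induction in games with chance and arbitrarily many agents. The proofs rest on new second–order stability conditions. These also give an exact generic criterion for the agent form of perfect–information games without chance. All results concern continuous time.

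## Introduction

Evolutionary game theory models populations of adaptive agents by differential equations, the most studied being the replicator dynamics. Much of its usefulness comes from *static tests*, which recognize the states that resist a small invasion without solving the equations. Strict equilibria and evolutionarily stable strategies are the classical examples (Hofbauer and Sigmund 1998). With one population per agent, a pure profile of a generic strategic–form game is stable exactly when it is a Nash equilibrium.

Extensive–form games are harder. An equilibrium usually leaves some information sets unreached, so equilibria come in continua that survive perturbations of the terminal payoffs. Only unions of faces can be asymptotically stable sets of equilibria (Balkenborg and Schlag 2007), and one therefore requires attraction only from the interior. Cressman and Schlag (1998) justified backward induction in this way in very simple games, and gave larger games where the justification fails. Gatti, Panozzo and Restelli (2013) wrote the replicator dynamics on the sequence form and proposed to study stability through its Jacobian. Later work extended the efficient simulation of dynamics (Gatti and Restelli 2016; Farina et al. 2022). The question of which outcomes are stable has remained without a general answer.

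Negative answers are known for general differential equations, where stability is algebraically unsolvable (Arnold 1970) and undecidable (Korda 2026; Shevchenko, Liu and Liu 2026). These results need a degenerate linear part, which a generic perturbation of the vector field removes. In games, recognizing evolutionarily stable strategies is hard (Etessami and Lochbihler 2008), and replicator trajectories can simulate Turing machines (Andrade, Frongillo and Piliouras 2022). To our knowledge, no earlier result excludes a stability test that is correct for *generic* payoffs. We exclude it, with the following contributions.

- We give a sufficient condition for the stability of a pure outcome, and one for its instability, valid for all three representation forms.
- We derive algebraic criteria when at most two deviations are neutral at a time, and for the agent form of generic perfect–information games without chance.
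- We show that every semialgebraic test is wrong on an open set of payoffs of a fixed two–agent tree. In normal form, the same holds for backward induction on a fixed eight–agent perfect–information tree.
- We show that deciding stability is PSPACE–hard, robustly to payoff perturbations. This holds for two–agent games and, in normal form, for backward induction with chance and arbitrarily many agents.

## Game theoretical preliminaries

**Extensive–form game definition.** We consider finite games with perfect recall, in which every chance move has positive probability. Once the tree is fixed, a game is identified with its vector of terminal payoffs. We denote by $u_i$ the expected utility of agent $i$, and by $|\cdot|$ the $\ell_1$ norm.

**Normal form.** A strategy $\pi_i$ is a distribution over the plans $p\in P_i$. The replicator dynamics is
$$\dot\pi_i(p)=\pi_i(p)\,[u_i(p,\pi_{-i})-u_i(\pi)].\tag{1}$$

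**Agent form.** Each information set is given to a separate fictitious agent, who inherits the owner's utility. Equation (1) is applied to the resulting game.

**Sequence form.** The dynamics of Gatti, Panozzo and Restelli (2013) is
$$\dot x_i(q)=x_i(q)\,[u_i(\mathbf g_q,\mathbf x_{-i})-u_i(\mathbf x)],$$
where $\mathbf g_q$ plays sequence $q$ surely and follows $\mathbf x_i$ elsewhere. For the behavioral probability $\sigma(a)=x_i(q|a)/x_i(q)$ of action $a$ at information set $h$, it reads
$$\dot\sigma(a)=\sigma(a)\,[v(a)-v(h)].\tag{2}$$
Here $v(a)$ is the owner's payoff from the terminal nodes following $a$, computed as if she played $q|a$ surely, and $v(h)$ is its average over the actions at $h$. We use the polynomial form (2) also on the boundary.

**Pure outcomes and stability.** A *pure outcome* is the distribution over terminal nodes induced by a pure profile. Let $E$, assumed nonempty, be the set of Nash equilibria of the chosen form that induce it.

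- The outcome is *stable* if $E$ is Lyapunov stable and every interior trajectory starting near $E$ converges to a point of $E$. This is the interior asymptotic stability of Cressman and Schlag (1998), with pointwise convergence.
- The outcome is *unstable* if $E$ is not Lyapunov stable. By continuity, this is then witnessed by interior trajectories.

Our negative results separate stable from unstable games, so they apply to every intermediate notion.

**Algebraic tests.** A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. We use three standard facts (Bochnak, Coste and Roy 1998):

- sets defined from semialgebraic sets by quantifying over real variables are semialgebraic;
- the boundary of a semialgebraic set is nowhere dense and has measure zero;
- a positive semialgebraic function of $s>0$ is at least $s^N$ near $0$, for some $N$.

On a fixed tree, conditions stated in terms of Nash, sequential or perfect equilibria are semialgebraic (Blume and Zame 1994). So are algebraic conditions on finitely many derivatives of the dynamics along $E$, and the existence of a polynomial Lyapunov function of bounded degree.

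**Example 1.** Given a $k\times k$ matrix $M$, the *outside–option game* $\Gamma_1(M)$ is as follows. Agent 1 chooses $\mathsf{out}$, which pays $0$ to both agents, or an action $p\in\{1,\dots,k\}$. In the latter case agent 2, without observing $p$, chooses $r\in\{0,\dots,k\}$. The payoffs are
$$u_1(p,r)=\mathbf 1_{r=p}-\mathbf 1_{r=0},\qquad u_2(p,0)=0,\qquad u_2(p,r)=M_{rp}\ \ (r\ge1).$$
Each agent has one information set, so the three forms coincide. For the outcome $\mathsf{out}$, the set $E$ is given by the strategies $y$ of agent 2 with $y_p\le y_0$ for all $p$.

## Replicator dynamics around a pure outcome

We first show that the spectrum of the Jacobian is not enough.

**Proposition 2.** *The eigenvalues of the Jacobian along $E$ do not determine stability.*

*Proof.* In $\Gamma_1(M)$ the Jacobian at a point of $E$ is triangular, with eigenvalues $y_p-y_0$ and $0$. These do not depend on $M$. By Theorems 7 and 8 below, $\mathsf{out}$ is stable for $M=(-1)$ and unstable for $M=(1)$. $\square$

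The spectrum misses a feedback. A rare deviation moves the behavior off the path, and this changes the gain from deviating. We introduce coordinates that display it.

**Lemma 3.** *Given a pure outcome and one of the three forms, the dynamics near $E$ is a polynomial system*
$$\dot\varepsilon_d=\varepsilon_d\,[z_d(y)+O(|\varepsilon|)],\qquad \dot y=\sum_{d\in D}\varepsilon_dF_d(y)+O(|\varepsilon|^2).\tag{3}$$
*Here $D$ is a finite set of unilateral deviations, $\varepsilon_d\ge0$ is the frequency of $d$, and $z_d$ is the gain from $d$. The variable $y$ ranges over a product $Y$ of simplices with invariant faces, and $E=\{\varepsilon=0,\ z(y)\le0\}$. If $i(d)$ denotes the author of $d$, then*
$$\nabla z_d\cdot F_e=\sum_{j\ne i(d),\,i(e)}\operatorname{Cov}_{p}\big(u_{i(d)}(d,p,y),\ u_j(e,p,y)\big),\tag{4}$$
*where $p$ is a plan of agent $j$ drawn according to $y$, and the remaining agents play $y$.*

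*Proof.* Consider the normal form, which covers the agent form too. Let $P_i^0$ contain the plans that agree with the outcome at every information set it reaches. The deviations are the other plans. Put $\varepsilon_d=\pi_{i(d)}(d)$, and let $y_i$ be $\pi_i$ conditioned on $P_i^0$.

The first equation is immediate from (1). Moreover,
$$\dot y_j(p)=y_j(p)\,[u_j(p,\pi_{-j})-u_j(y_j,\pi_{-j})].$$
The bracket vanishes when no opponent deviates. Hence $F_e$ moves each $y_j$ with $j\neq i(e)$ by the replicator field of the payoffs $u_j(e,\cdot,y)$. Along a replicator field, the derivative of an expectation is its covariance with the payoff. This gives (4). The sequence form is treated in the Appendix. $\square$

A deviation $d$ is *neutral* at $y\in E$ if $z_d(y)=0$. The *drift matrix* $\mathcal M(y)$ has the entries (4), for $d$ and $e$ neutral. In $\Gamma_1(M)$ we have $z_p=y_p-y_0$ and $\mathcal M_{pq}(y)=y_0M_{pq}$.

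## Second–order stability conditions

To leading order, the neutral deviations obey $\dot\varepsilon_d=\varepsilon_dz_d$ and $\dot z=\mathcal M\varepsilon$. This is a generalized Toda lattice (Bogoyavlensky 1976). Write $w_d=\int\varepsilon_d\,dt$. For a trajectory emerging from the equilibrium, we get $z=\mathcal Mw$ and $\varepsilon_d=\int z_d\,dw_d$. Frequencies are nonnegative, which suggests the first definition.

**Definition 4 (Cascade).** *A cascade of a square matrix $M$ is a continuous, coordinatewise nondecreasing path $w$ on $[0,1]$, with $w(0)=0\ne w(1)$, such that*
$$\int_0^\tau(Mw)_d\,dw_d\ge0\qquad\text{for all }d\text{ and }\tau.\tag{5}$$

If a single profitable deviation $d$ is present and $M_{dd}<0$, it spreads, overshoots and dies out, after accumulating weight $2z_d/|M_{dd}|$. This suggests the second definition. Its move is that of the numbers game of Mozes (1990).

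**Definition 5 (Growing cycle).** *If $M_{dd}<0$, firing $d$ replaces $z$ by $z+aM_{\cdot d}$, where $a=2z_d/|M_{dd}|$ is the amount fired. The firing is legal if $z_d>0$ and all other coordinates are negative. A growing cycle is a finite sequence of legal firings that takes some $z$ to $\nu z$, with $\nu>1$.*

**Lemma 6.**

1. *If $M'$ has a cascade and is entrywise at most a principal submatrix of $M$, then $M$ has a cascade.*
2. *Let $M^n\to M$. Let $w^n$ be nondecreasing paths with $|w^n(\tau)|=\tau$ that satisfy (5) for $M^n$ up to an error $o(1)$. Then $M$ has a cascade. In particular, the matrices without a cascade form an open set.*
3. *Let $w$ be a cascade and $I_d=\sum_{e\ne d}M_{de}w_e$. If $M_{dd}<0$ and $w_d(\tau)>0$, then $|M_{dd}|\,w_d(\tau)\le2\max_{s\le\tau}I_d(s)$.*

*Proof.* For 1, extend the cascade by zeros. For 2, the paths are $1$–Lipschitz. A subsequence converges uniformly, with weakly convergent derivatives, so (5) passes to the limit. Every cascade can be rescaled and reparametrized so that $|w(\tau)|=\tau$, which gives openness. For 3, condition (5) reads $|M_{dd}|\,w_d(\tau)^2/2\le\int_0^\tau I_d\,dw_d$. $\square$

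The rescaling argument below resembles the one used for oblique reflection by Bernard and El Kharroubi (1991).

**Theorem 7.** *Given a pure outcome, if $\mathcal M(y)$ has no cascade for every $y\in E$, then the outcome is stable.*

*Proof.* Fix $y^*\in E$, and let $w_d(t)=\int_0^t\varepsilon_d$. We claim that there is $C$ such that, for all small $\delta$,
$$|y(0)-y^*|\le\delta,\quad|\varepsilon(0)|\le\delta^2\quad\Longrightarrow\quad|w(\infty)|\le C\delta.$$
Otherwise, for every $n$ there are $\delta<n^{-2}$ and such a trajectory along which $|w|$ reaches $\rho=n\delta$. Stop the trajectory at that time.

Since $\dot y=O(|\varepsilon|)$, we have $|y-y^*|=O(\rho)$. Since $z(y^*)\le0$, we have $d|\varepsilon|\le O(\rho+|\varepsilon|)\,d|w|$, and Gronwall's inequality gives $|\varepsilon|=O(\rho^2)$. Hence
$$y-y^*=\sum_ew_eF_e(y^*)+O(\delta+\rho^2).$$
Integrating the first equation of (3), we obtain
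$$0\le\varepsilon_d(t)\le z_d(y^*)\,w_d+\int_0^t\sum_e(\nabla z_d\cdot F_e)(y^*)\,w_e\,dw_d+o(\rho^2).$$
If $d$ is not neutral, this forces $w_d=O(\rho^2)$. Thus the neutral coordinates of $w/\rho$ reach total size $1-o(1)$ and satisfy (5) up to $o(1)$. By Lemma 6, $\mathcal M(y^*)$ has a cascade. This contradiction proves the claim.

By the claim and the same estimates, $|y-y^*|=O(\delta)$ and $|\varepsilon|=O(\delta^2)$ at all times. As $y^*\in E$ is arbitrary, $E$ is Lyapunov stable.

The functions $\varepsilon$, $\dot\varepsilon$ and $\dot y$ are integrable, so $\varepsilon\to0$ and $y$ converges. On an interior trajectory the limit has $z_d\le0$ for every $d$, since otherwise $\varepsilon_d$ would eventually increase. So the limit lies in $E$. $\square$

**Theorem 8.** *Given a pure outcome, if for some $y\in E$ the matrix $\mathcal M(y)$ has a positive diagonal entry or a growing cycle, then the outcome is unstable.*

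The proof is in the Appendix. In two cases these theorems give an algebraic test.

**Corollary 9.** *Given a pure outcome with at most two neutral deviations at each $y\in E$:*

- *it is stable if every $\mathcal M(y)$ has negative diagonal, and has positive determinant whenever it has two positive off–diagonal entries;*
- *it is unstable if some $\mathcal M(y)$ has a positive diagonal entry, or has negative diagonal, two positive off–diagonal entries and negative determinant.*

*Proof.* Write $M=\mathcal M(y)$ and assume a negative diagonal. A $1\times1$ matrix then has no cascade. If $M_{12}\le0$, condition (5) forces $w_1=0$ and then $w_2=0$. The case $M_{21}\le0$ is symmetric.

If both entries are positive, add the two conditions (5) with weights $M_{21}$ and $M_{12}$:
$$\tfrac12M_{21}M_{11}w_1^2+M_{12}M_{21}w_1w_2+\tfrac12M_{12}M_{22}w_2^2\ge0.$$
This form is negative definite when $\det M>0$.

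When $\det M<0$, scale rows and columns by positive numbers, which preserves growing cycles. We obtain diagonal entries $-1$ and off–diagonal entries $(\mu+1/\mu)/2$ with $\mu>1$. Firing 1 and then 2 takes $(\mu,-1)$ to $\mu^2(\mu,-1)$. $\square$

**Corollary 10.** *Given a perfect–information tree without chance, for almost all payoffs the following holds in agent form. A pure equilibrium outcome is stable if $\mathcal M_{dd}(y)<0$ for all $y\in E$ and all neutral $d$, and it is unstable otherwise.*

*Proof.* Distinct deviations lead to disjoint subtrees, so $\mathcal M(y)$ is diagonal. Theorems 7 and 8 decide every game except those where the maximum of $\mathcal M_{dd}(y)$ is $0$. These form a semialgebraic set, and it suffices to show that its interior is empty.

Take such a game without payoff ties, with maximizer $(d,y)$, and let $i$ be the original agent who owns $d$. As $d$ is neutral, play after $d$ is random. The action at a last reached node that randomizes therefore changes $u_i$. So some term of (4) has positive variance of $u_i$. The nodes of $i$ contribute exactly their variances to $\mathcal M_{dd}=0$, so such a term occurs at a node of another agent.

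Add $s\,u_i$ to the other agents' payoffs after $d$. This leaves $E$ unchanged, and makes $\mathcal M_{dd}(y)>0$ for every $s>0$. $\square$

## Representing a matrix by a game

We now show that every matrix arises, approximately, on an open set of games.

**Definition 11.** *A game with a pure outcome $\delta$–represents the $k\times k$ matrix $M$ if its deviations are $1,\dots,k$ and:*

- *at every $y\in E$, a positive multiple of $\mathcal M(y)$ has each entry $(p,q)$ at most $M_{pq}+\delta$;*
- *at some $y\in E$ all deviations are neutral, and a positive multiple of $\mathcal M(y)$ is entrywise within $\delta$ of $M$.*

By Lemma 6 and Theorem 7, the outcome is then stable if $(M_{pq}+\delta)$ has no cascade. By Theorem 8, it is unstable if every matrix within $\delta$ of $M$ has a growing cycle.

We define two perfect–information games. Let $C=1+\max|M_{pq}|$, $B_{pq}=M_{pq}+C\ge1$ and $\eta>0$. Both games start as follows.

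1. Agent 1 chooses $\mathsf{out}$, which pays $0$ to everybody, or $\mathsf{in}$.
2. Agent 2 stops or continues. Stopping pays $-1$ to agent 1 and $0$ to the others. Continuing pays $-2C$ to agent 2, whatever follows.
3. Agent 1 chooses $p\in\{1,\dots,k\}$.

The games end in different ways, using $k$ further agents $A_1,\dots,A_k$.

- In $\Gamma_2(M,\eta)$, these agents choose signs $s_1,\dots,s_k\in\{\pm1\}$ in turn. Agent 1 receives $1+\sum_j\eta^jB_{pj}s_j$. Agent $A_p$ receives $4\eta^{-p}s_p$, and the other $A_j$ receive $0$.
- In $\Gamma_3(M,\eta)$, chance draws $j$ uniformly and only $A_j$ chooses a sign $s$. Agent 1 receives $1+\eta B_{pj}s$. Agent $A_j$ receives $4k^2\eta^{-1}s$ if $j=p$, and all other payoffs of $A_1,\dots,A_k$ are $0$.

In these games and in all nearby ones, agent 2 strictly prefers to stop. Hence $\mathsf{out}$ is the backward–induction outcome.

**Lemma 12.** *Given $M$ and $\delta>0$, for all small $\eta$, every game in a neighborhood of $\Gamma_1(M)$, $\Gamma_2(M,\eta)$ or $\Gamma_3(M,\eta)$, with outcome $\mathsf{out}$, $\delta$–represents $M$ in normal form. For $\Gamma_1$ and $\Gamma_3$, with $M$ integer and $\delta$ fixed, a suitable $\eta$ and radius are computable in polynomial time.*

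*Proof.* Perturb the payoffs of $\Gamma_1(M)$ by at most $r$. Then $z_p=y_p-y_0+O(r)$, so $y_0\ge1/(2k+2)$ on $E$ for small $r$. By (4), $\mathcal M_{pq}=y_0M_{pq}+O(rC)$. The linear system $z=0$ has a solution near the uniform distribution. Thus $r=\delta/\mathrm{poly}(k,C)$ suffices.

Now consider $\Gamma_2$ and $\Gamma_3$. The constants in $O(\eta)$ below are polynomial in $k$ and $C$. If agent 2 continues with probability $t$, then $z_p=2t-1+O(\eta)$. So $t=\frac12+O(\eta)$ whenever some deviation is neutral. The contribution of agent 2 to (4) is then
$$t(1-t)\,(2+O(\eta))\,(-2C)=-C+O(\eta).$$

Among the other agents, only $A_q$ contributes to column $q$. Let $X_p\in[-1,1]$ be the expected sign that her plan selects after $p$. Her contribution is
$$4t^2B_{pq}\operatorname{Cov}(X_p,X_q)+O(\eta)\le B_{pq}+O(\eta).$$
In $\Gamma_2$ we used that her plan does not affect the earlier signs, and that the later signs have weight $O(\eta^{q+1})$. Hence $\mathcal M_{pq}\le M_{pq}+O(\eta)$ throughout $E$.

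Next let $t=\frac12$, and let each $A_j$ mix equally between her two constant plans. Then all deviations are neutral and $\mathcal M=M$.

Finally, perturb the payoffs by at most $r\le\eta$. The estimate on $t$ persists, and each covariance changes by $O(r)$ times the largest payoff. To restore $z_p=0$ at the point just described, overwrite the sign of $A_1$ after $p$ with probability $O(kr/\eta)$. This affects no other gain. All errors are $r$ times a polynomial in $k$, $1/\eta$ and the largest payoff, which gives the radius. $\square$

## Nonexistence of an algebraic test

The idea is to find a stable system that amplifies a disturbance exponentially before absorbing it. Two copies of that system become unstable under an exponentially small coupling.

Let $R_c$ be the $3\times3$ matrix defined, with indices modulo 3, by
$$(R_cw)_n=-w_n+\alpha w_{n-1}-\beta w_{n-2},\qquad\alpha=10c-\tfrac1{200},\quad\beta=50-\tfrac c{10}.$$
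The coefficients are chosen so that
$$P(x):=x^3-2\alpha x^2+2\beta x+1=(x^2-20cx+100)\big(x+\tfrac1{100}\big).$$

**Lemma 13.** *For $\frac12<c<1$, the matrix $R_c$ has no cascade.*

*Proof.* Let $w$ be a cascade, and write $I_n=\alpha w_{n-1}-\beta w_{n-2}$. We trace it backward. By symmetry, assume $w_0(1)>0$, and put $\tau_0=1$. For $n\le0$, let $\tau_{n-1}$ maximize $I_n$ on $[0,\tau_n]$, and put $a_n=w_n(\tau_n)$. By monotonicity,
$$I_n\le J_n:=\alpha a_{n-1}-\beta a_{n-2}\qquad\text{on }[0,\tau_n].$$
Lemma 6 gives, inductively, $0<a_n\le2J_n$. Since $\beta/\alpha>4$ and $2\alpha<20$, the ratios $r_n=a_n/a_{n-1}$ lie in $[4,20]$ for $n\le-1$. In particular, $a_n\to0$ as $n\to-\infty$.

Put $\Delta_n=a_n-a_{n-3}$ and $s_n=2J_n-a_n-a_{n-3}$. Splitting the integral in (5) at the times $\tau_{n-3j}$ gives
$$a_n^2\le2\sum_{j\ge0}J_{n-3j}\Delta_{n-3j}.$$
Since $a_n^2=\sum_j\Delta_{n-3j}(a_{n-3j}+a_{n-3j-3})$, it follows that
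$$e_n:=\sum_{j\ge0}\Delta_{n-3j}\,s_{n-3j}\ge0.$$
The ratio bounds also give $e_n=O(a_n^2)$.

The weights $\gamma_n=1/(\Delta_na_{n-1})$ satisfy $\gamma_n\ge\gamma_{n+3}$ for $n\le-4$. Summation by parts yields
$$\sum_{n=-N}^{-1}\frac{s_n}{a_{n-1}}=\sum_{n=-N}^{-1}\gamma_n(e_n-e_{n-3})\ge-\sum_{n=-N}^{-N+2}\gamma_ne_{n-3}\ge-O(1).$$
On the other hand,
$$\frac{s_n}{a_{n-1}}=2\alpha-r_n-\frac{2\beta}{r_{n-1}}-\frac1{r_{n-1}r_{n-2}}.$$

Let $x\in[4,20]$ be the geometric mean of $r_{-N},\dots,r_{-1}$. Shifting the indices by one or two changes this mean by $O(1/N)$. The inequality of arithmetic and geometric means gives
$$x+2\beta/x+1/x^2\le2\alpha+O(1/N).$$
That is, $P(x)\le O(1/N)$. For $c<1$, however, $P$ has a positive minimum on $[4,20]$. Letting $N\to\infty$ gives a contradiction. $\square$

Let $M_c=\operatorname{diag}(R_c,R_c)$. It has no cascade either, since a cascade would restrict to a cascade of one block.

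**Lemma 14.** *For $c=\cos(\pi/m)$ and $m$ large, there is a matrix within $O(10^{-m/2})$ of $M_c$ such that all matrices near it have a growing cycle.*

*Proof.* We proceed in three steps.

*A long run in one block.* Let $a_n=10^n\sin(n\pi/m)/\sin(\pi/m)$. As $10e^{\pm i\pi/m}$ are roots of $P$,
$$a_{n+1}=2\alpha a_n-2\beta a_{n-1}-a_{n-2}.$$
We have $a_0=a_m=0$, and $a_{n+1}/a_n\in[5,20]$ for $1\le n\le m-2$.

Let $w^n$ hold $a_{n-2},a_{n-1},a_n$ in the corresponding coordinates modulo 3, and put $z^n=R_cw^n$. Then
$$z^n_{n+1}=\frac{a_{n+1}-a_{n-2}}2,\qquad z^n_n=-\frac{a_n-a_{n-3}}2,\qquad z^n_{n-1}=\alpha a_{n-2}-a_{n-1}-\beta a_n.$$
For $3\le n\le m-2$, firing coordinate $n+1$ is therefore legal and takes $z^n$ to $z^{n+1}$.

The run starts at $s=z^3$, whose entries are $O(1)$. It ends at $t=z^{m-1}$, whose entries are all negative and of order $10^m$. Let $T$ be the product of its firing maps, so $Ts=t$. Let $\ell$ be the last coordinate fired, and let $b(z)$ be the linear functional giving the total amount fired by $\ell$. Then $b(s)$ is of order $10^m$, and more than half of it is due to the last firing.

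*Coupling the blocks.* Choose $\nu\in[\kappa10^{m/2},2\kappa10^{m/2}]$, with the constant $\kappa$ so small that $\nu^2\max_i|s_i|<\min_i|t_i|$. Put
$$v=\frac{\nu s-t/\nu}{b(s)}=O(10^{-m/2}).$$
Insert $v$ as column $\ell$ of both off–diagonal blocks of $M_c$.

Start from $(s,t/\nu)$ and perform the run in the first block. Until the last firing, the second block equals $(1-f)\,t/\nu+f\nu s$ with $0\le f\le\frac12$, which is negative. All firings are thus legal, and they end at $(t,\nu s)$. Performing the run in the second block then leads to $\nu^2(s,t/\nu)$. This is a growing cycle.

*Persistence.* The linear map of the cycle is $H^2$, where $H(z,z')=(z'+b(z)v,\,Tz)$. We have
$$\det(x-H)=\det(x^2-T)\,(1-\varphi(x)),\qquad\varphi(x)=x\,b\big((x^2-T)^{-1}v\big).$$
Assume that $\nu^2$ is not an eigenvalue of $T$. Since $v=(\nu^2-T)s/(\nu b(s))$, we get $\varphi(\pm\nu)=\pm1$ and
$$\varphi'(\nu)=\frac1\nu-\frac{2\nu\,b((\nu^2-T)^{-1}s)}{b(s)}.$$
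This rational function of $\nu$ is asymptotic to $-1/\nu$, so it has finitely many zeros. Choose $\nu$ outside the finitely many exceptional values.

Then $\nu$ is a simple eigenvalue of $H$ and $-\nu$ is not an eigenvalue. So $\nu^2$ is a simple eigenvalue of $H^2$. The eigenvalue, its eigenvector and the strict inequalities expressing legality all persist under small changes of the matrix. $\square$

We can now prove the main result.

**Theorem 15.** *Given*

- *either the two–agent tree of $\Gamma_1$ with $k=6$, in any of the three forms, or the eight–agent perfect–information tree of $\Gamma_2$ with $k=6$, in normal form,*
- *any semialgebraic set $S$ of payoff vectors,*

*there is a nonempty open set of games that either lies in $S$ and has $\mathsf{out}$ unstable, or is disjoint from $S$ and has $\mathsf{out}$ stable. For the second tree, $\mathsf{out}$ is the backward–induction outcome of all these games.*

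*Proof.* Suppose not. For the second tree, we work within the open set of payoffs where $\mathsf{out}$ is the backward–induction outcome because agent 2 strictly prefers to stop.

Let $Z$ be the closure of the interior of the complement of $S$. By assumption, $Z$ meets no open set of stable games. Also, $Z$ contains every open set $O$ of unstable games. Indeed, the boundary of $S$ is nowhere dense, so a nonempty $O\setminus Z$ would meet the interior of $S$.

Write $\Gamma(M,\eta)$ for $\Gamma_1(M)$ or $\Gamma_2(M,\eta)$. Let $Z'$ be the closure of
$$\{M:\ \Gamma(M,\eta)\in Z\text{ for arbitrarily small }\eta>0\}.$$
This set is semialgebraic. By Lemma 12, it contains the matrices of Lemma 14. By Lemmas 6 and 12, it avoids the open set of matrices without a cascade.

By Lemma 13, $\operatorname{dist}(M_c,Z')$ is thus a positive semialgebraic function of $c\in(\frac12,1)$. It is therefore at least $(1-c)^N$ near $1$, for some $N$. At $c=\cos(\pi/m)$ this bound is of order $m^{-2N}$, whereas Lemma 14 gives the upper bound $O(10^{-m/2})$. This is a contradiction. $\square$

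## Hardness of deciding stability

We reduce from the following problem. A Boolean circuit computes a map $f:\{0,1\}^N\to\{0,1\}^N$ and a bit $\mathrm{ok}(x)$. Does $f$ have a periodic orbit on which $\mathrm{ok}=1$?

This problem is PSPACE–hard. Let $x$ consist of a configuration of a polynomial–space machine and a counter exceeding its running time. The map $f$ advances both, leaving halted or malformed configurations unchanged. When the counter overflows, it restores the initial configuration. Set $\mathrm{ok}=0$ exactly when the counter is maximal and the configuration is not accepting. The only periodic orbit is the true computation.

We encode orbits by periodic constraints, in the spirit of Orlin (1981).

**Lemma 16.** *Given such a circuit, one can compute in polynomial time an integer matrix $M$ such that, with $\delta=1/100$:*

- *if the answer is no, then $(M_{pq}+\delta)$ has no cascade;*
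- *if the answer is yes, then every matrix within $\delta$ of $M$ has a growing cycle.*

*Proof.* Arrange the gates, in topological order, on a cycle of length $L\ge3$. The input gates copy the outputs of the previous round. We may assume that each gate reads two gates, possibly equal, lying between $1$ and $L-1$ positions before it, and that $\mathrm{ok}$ is a copy gate.

To each gate we attach a *layer* of four *symbols*, one per pair of input bits. For $\mathrm{ok}$ we keep only $(1,1)$. A pair of symbols $(q,p)$ is *forbidden* if the gate of $p$ reads the gate of $q$ and $p$ disagrees with the output of $q$. Its *distance* is the number of positions between the two gates.

A *run* is a sequence of symbols $p_n$ from consecutive layers with no forbidden pair $(p_{n-\ell},p_n)$ for $1\le\ell<L$. If the answer is no, there is no run indexed by all $n\le0$, since its states would repeat. If the answer is yes, there is a periodic run. In it, every other symbol of the layer of $p_n$ is forbidden by one of the preceding $L-1$ symbols.

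Let $k$ be the number of symbols and $g=1000k$. Set $M_{pp}=-1$ and, for $q\ne p$,
$$M_{pq}=\begin{cases}-(10g)^\ell&\text{if }(q,p)\text{ is forbidden, at distance }\ell,\\ g&\text{if }(q,p)\text{ is not forbidden and }q\text{ is in the layer just before }p,\\ -10&\text{otherwise.}\end{cases}$$

*A cascade gives a run.* Let $w$ be a cascade of $(M_{pq}+\delta)$. Put $\tau_0=1$, and choose $p_0$ with $a_0=w_{p_0}(1)>0$. Given $p_n$ and $\tau_n$, let $\tau_{n-1}$ maximize $I_{p_n}$ on $[0,\tau_n]$. By Lemma 6, the maximum is positive.

At most four symbols have a positive entry in row $p_n$. Let $p_{n-1}$ be the one with the largest value at time $\tau_{n-1}$, and let $a_{n-1}$ be this value. The positive terms of $I_{p_n}(\tau_{n-1})$ total at most $4(g+\delta)a_{n-1}$. Lemma 6 then gives $a_n\le10g\,a_{n-1}$.

Suppose that $(p_{n-\ell},p_n)$ were forbidden. It would subtract from $I_{p_n}(\tau_{n-1})$ at least
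$$\big((10g)^\ell-\delta\big)\,a_{n-\ell}\ge(10g-\delta)\,a_{n-1}.$$
The maximum would then be negative. Hence $(p_n)_{n\le0}$ is a run, and the answer is yes.

*A periodic run gives a growing cycle.* Let $M'$ be within $\delta$ of $M$. We follow $z=M'w$, so that a firing adds its amount to one coordinate of $w$. Let $K_n$ be the closed convex cone of the vectors $w\ge0$ such that, writing $a_j=w_{p_j}$ for $n-L<j\le n$:

- consecutive values satisfy $\frac32g\,a_{j-1}\le a_j\le3g\,a_{j-1}$;
- every other symbol in the layer of $p_j$ has value at most $g^{-L}a_j$.

Take $w\in K_n$ with $a_n=1$. All other coordinates are at most $2/(3g)$, so $M'w$ and $Mw$ differ by less than $0.02$ in each coordinate. There are four cases.

1. If $p=p_n$, then $(Mw)_p\le-1+0.7$.
2. If $p\ne p_n$ is outside the layer of $p_{n+1}$, then $(Mw)_p\le-10+0.7$.
3. If $p\ne p_{n+1}$ is in that layer, some $p_{n+1-\ell}$ forbids it. So $(Mw)_p\le2g-(10g)^\ell(3g)^{1-\ell}\le-8g$.
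4. If $p=p_{n+1}$, the symbol $p_n$ contributes $g$. A symbol forbidding $p$ at distance $\ell$ has value at most $g^{1-\ell-L}$, so its contribution has size at most $10^\ell g^{1-L}\le10/g$. Every remaining contribution also has size at most $10/g$. So $|(Mw)_p-g|\le0.01$.

Firing $p_{n+1}$ is thus legal, and its new value lies in $[\frac32g,3g]$. The other symbols of its layer have value at most $g^{1-L}$. Hence the new vector lies in $K_{n+1}$.

One period of the run therefore maps $K_0$ linearly into itself. By Brouwer's theorem on the compact section $a_0=1$, this map has an eigenvector $w\in K_0$. Its eigenvalue exceeds $1$, since each value fired exceeds the preceding one. So $M'w$ starts a growing cycle. $\square$

**Theorem 17.** *Distinguishing stable from unstable pure outcomes is PSPACE–hard for:*

- *two–agent outside–option games, in any of the three forms;*
- *the backward–induction outcome of perfect–information games with chance and arbitrarily many agents, in normal form.*

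*The reduction also outputs a radius within which all payoff vectors have the same answer. In particular, hardness holds for games without payoff ties.*

*Proof.* Apply Lemma 12 to the matrix of Lemma 16. The games $\Gamma_1(M)$ and $\Gamma_3(M,\eta)$ have polynomial size. All games within the computed radius are stable if the answer is no, and unstable if it is yes. The radius has polynomially many bits, so ties can be broken within it in polynomial time. $\square$

**Dependence on the form.** In the sequence form of $\Gamma_3$, the choices of $A_q$ after different actions $p$ are independent. The computation in Lemma 12 then gives off–diagonal entries $-C+O(\eta)$ and diagonal entries at most $-1+O(\eta)$. A matrix with negative entries has no cascade. Thus, for $\eta$ and the radius small enough, all the perfect–information instances of Theorem 17 are stable in sequence form. Stability of backward induction can therefore differ between the two forms on an open set of games.

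## Conclusions and future works

We reduced the study of a pure outcome to conditions on its drift matrices. In simple cases this gives algebraic criteria. In general, no semialgebraic solution concept describes the stable outcomes of the replicator dynamics, even for generic payoffs on a fixed two–agent tree, and deciding stability is PSPACE–hard. In normal form, the criteria known for backward induction in simple games have no algebraic extension to all generic perfect–information games.

Several questions remain. We have not shown that the conditions of Theorems 7 and 8 cover almost all games, and we give no upper bound matching Theorem 17. Our lower bounds for perfect information use the normal form and more than two agents, so the sequence–form and two–agent cases are open. Mixed outcomes and discrete time also remain to be studied.

## Appendix

### Proof of Lemma 3 for the sequence form

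The outcome prescribes an action $a^*(h)$ at each information set $h$ that it reaches. A deviation $d$ consists of such an $h$, an action $a\ne a^*(h)$, and a reduced continuation plan of the same agent after $a$. Let $\varepsilon_d$ be the product of the probabilities of the actions in $d$. Let $y$ collect the behavior at the unreached information sets that follow no deviation of their owner.

By perfect recall, the sequence–form profile is a polynomial function of $(\varepsilon,y)$. It induces the outcome exactly when $\varepsilon=0$.

Summing (2) over the actions of $d$ telescopes to
$$\dot\varepsilon_d=\varepsilon_d\,[v_d-v(h)],$$
where $v_d$ is the value of playing $d$ from $h$. At $\varepsilon=0$ the bracket is the gain $z_d(y)$. The gain of a plan is the sum of the gains of its first departures from the outcome. Hence $E=\{\varepsilon=0,\ z\le0\}$.

An information set described by $y$ can be reached only if an opponent deviates. Its values in (2) therefore vanish at $\varepsilon=0$, and expanding them in $\varepsilon$ gives (3). The same telescoping shows that $F_e$ moves the induced distribution over plans by the normal–form replicator field. This gives (4).

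Finally, the state set is compact and maps continuously onto the sequence–form profiles. Lyapunov stability of $E$ is thus the same in both coordinates, and convergence of $(\varepsilon,y)$ implies convergence of the profile. $\square$

### Proof of Theorem 8

Let $y^*$ be the given point and $M=\mathcal M(y^*)$. Consider the invariant set where only $d$ is present, with frequency $e$. Using $w=\int e\,dt$ as time, (3) becomes the smooth system
$$\frac{de}{dw}=z_d(y)+O(e),\qquad\frac{dy}{dw}=F_d(y)+O(e).\tag{6}$$

Suppose $M_{dd}>0$. Starting from $y^*$ with any small $e>0$, we have $de/dw\ge\frac12M_{dd}w-O(e)$ on a fixed interval. So $e$ reaches a level independent of its initial value, and the outcome is unstable.

Suppose now that $M$ has a growing cycle $d_1,\dots,d_m$ taking $z$ to $\nu z$.

*Each firing is an orbit.* Work in the face of $Y$ that contains $y^*$ in its relative interior, and write $\zeta=y-y^*$. Let $\zeta$ be small, let $M_{dd}<0$, and let $z_d(y)$ be at least a fixed positive multiple of $|\zeta|$. For $w=O(|\zeta|)$, the solution of (6) from $(0,y)$ satisfies
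$$e(w)=w\,\big[z_d(y)+\tfrac12M_{dd}w+O(|\zeta|^2)\big].$$
It first returns to $e=0$, transversally, at $w=2z_d(y)/|M_{dd}|+O(|\zeta|^2)$. We call this orbit a *burst*. Its endpoint is continuous in $\zeta$ and equals
$$\zeta+\frac{2\,\nabla z_d\cdot\zeta}{|M_{dd}|}\,F_d+O(|\zeta|^2),$$
with $\nabla z_d$ and $F_d$ evaluated at $y^*$. On the neutral gains, the linear part acts as the firing of $d$.

Let $f_d$ be the total amount fired by $d$ in the cycle, so $Mf=(\nu-1)z$. Put $v=\sum_df_dF_d/(\nu-1)$, whose linearized gains are $z$. For small $\zeta$ in a narrow cone around $v$, the $m$ bursts compose to a continuous map
$$\Psi(\zeta)=T\zeta+O(|\zeta|^2),\qquad Tv=\nu v.$$
Before each burst, exactly one gain is positive and all the others are negative.

*Long chains of bursts exist.* Choose $\theta\in(1,2)$ such that $\nu^\theta$ is not the modulus of an eigenvalue of $T$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for the moduli below and above $\nu^\theta$. Put $r_n=r\nu^{n-N}$ for $0\le n\le N$.

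Given vectors $\xi_n$ with $|\xi_n|\le r_n^\theta$, let $g_n=(\Psi-T)(r_nv+\xi_n)$, and define
$$\xi'_n=\sum_{j=0}^{n-1}T^{n-1-j}\Pi_-g_j-\sum_{j=n}^{N-1}T^{n-1-j}\Pi_+g_j.$$
Since $g_j=O(r_j^2)$, geometric summation gives $|\xi'_n|\le O(r^{2-\theta})\,r_n^\theta$, uniformly in $N$. For a small fixed $r$, Brouwer's theorem gives a fixed point of $\xi\mapsto\xi'$. It satisfies $\xi_{n+1}=T\xi_n+g_n$, so $r_nv+\xi_n$ is an orbit of $\Psi$.

As $N\to\infty$, these chains start arbitrarily near $y^*$. They end at points where $z_{d_1}$ is at least a fixed multiple of $r$, hence at a fixed positive distance from $E$.

*Interior trajectories follow the chains.* Let $(0,y)$ be the start of a burst of $d$. In a neighborhood of this point, $\varepsilon_d$ grows exponentially and the other frequencies decay exponentially. The time integral of the latter is therefore $O(|\varepsilon(0)|)$ while the trajectory stays there.

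As a function of $w_d$, the pair $(\varepsilon_d,y)$ thus solves (6) up to an error of total variation $O(|\varepsilon(0)|)$. By Gronwall's inequality, an interior trajectory starting close enough to $(0,y)$ follows a fixed initial piece of the burst. By continuity of the flow over finite times, it then comes as close as desired to the endpoint.

Induction along a finite chain gives interior trajectories that start arbitrarily near $E$ and reach a fixed distance from it. $\square$
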